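# A strong convergence theorem for sums of maximally monotone mappings: the critical exponent of the resolvent parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We approximate a zero of $A_1+\dots+A_m$, assumed to exist, when the order of the resolvent evaluations and their parameters $\lambda$ are prescribed. Each $A_k$ is maximally monotone and $\ell_k$-cyclically monotone, where $\ell_k=2$ is no restriction and $\ell_k=\infty$ means a subdifferential. Consider the series of $\min\{\lambda,1/\lambda\}^{\ell_k/(2\ell_k-2)}$ over the evaluations of $A_k$. We construct a viscosity algorithm that converges strongly if all these series diverge, provided that, for $2<\ell_k<\infty$, the $N$th partial sum is not $O(\log^3N)$. In infinite dimensions, if one series converges, no deterministic method solves all such problems, even weakly. There we also determine the best worst-case residual of deterministic methods after $n$ evaluations: up to a constant if every $\ell_k\in\{2,\infty\}$, and up to a factor $O(\log^6n)$ otherwise.

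**Keywords:** cyclic monotonicity, Hilbert spaces, lower bounds, maximally monotone mapping, strong convergence

**MSC 2020:** 47H05, 47J25, 65K15, 90C25

## 1 Introduction

Let $H$ be a real Hilbert space and $\ell\ge2$ an integer. A mapping $A:H\to2^H$ is *$\ell$-cyclically monotone* if

$$\sum_{j=1}^{\ell}\langle y_j,x_j-x_{j+1}\rangle\ge0\quad\text{for all }(x_j,y_j)\in\operatorname{Gph}(A),\text{ where }x_{\ell+1}=x_1.\tag{1}$$

Write $\mathcal M_\ell$ for the maximally monotone mappings satisfying (1), and $\mathcal M_\infty=\bigcap_\ell\mathcal M_\ell$. Then $\mathcal M_2$ contains every maximally monotone mapping, and $\mathcal M_\infty$ consists of the subdifferentials of proper lower semicontinuous convex functions [1]. Each class is stable under inversion and under translation of the graph. Put $J_{\lambda A}=(I+\lambda A)^{-1}$.

For $m\ge2$ and $A_k\in\mathcal M_{\ell_k}$, we study the inclusion

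$$0\in A_1z+\dots+A_mz.\tag{2}$$

Its solutions are the first components of the points of the extended solution set

$$S=\{(z,w_1,\dots,w_m)\in V:w_k\in A_kz\text{ for all }k\},\qquad V=\Big\{(z,w_1,\dots,w_m):\sum_kw_k=0\Big\}.$$

Eckstein and Svaiter [2] approximated points of $S$ weakly by projective splitting. Alotaibi, Combettes and Shahzad [3] obtained strong convergence. Combettes and Eckstein [4] allowed any order of evaluation that visits each mapping in every window of a fixed length. Wega, Zegeye and Boikanyo [5, Theorem 3.5] proved strong convergence of a viscosity scheme to the point $u^*=P_Sf(u^*)$ selected by a contraction $f$. All these results keep the parameters in a compact subset of $(0,\infty)$. Complexity estimates for a strongly convergent variant appear in [6], and the variable-parameter methods of [7] use parameters with a positive limit.

For a fixed parameter, Halpern's iteration gives a residual of order $1/n$ [8,9], which is optimal for fixed point problems [10]. For one convex function, Güler [11] obtained an objective error of order $(\sum\sqrt{\lambda_i})^{-2}$; matching lower bounds for proximal minimization are in [12].

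**Question 1.** For which parameters and orders of evaluation can the conclusion of [5] be reached, at what rate, and how does the answer depend on the $\ell_k$?

A *schedule* is a sequence $(k_i,\lambda_i)_{i\ge1}$ with $1\le k_i\le m$ and $\lambda_i>0$. Its $i$th *call* permits one evaluation of $J_{\lambda_iA_{k_i}}$. A *deterministic method* chooses each evaluation point, and its output $u_n\in V$ after $n$ calls, as an arbitrary function of the schedule, the $\ell_k$ and the answers already received. Set

$$\tau_i=\min\{\lambda_i,1/\lambda_i\},\qquad s_k=\frac1{2-2/\ell_k}\in[\tfrac12,1].$$

Let $\Sigma_k(N)$ be the sum of $\tau_i^{s_k}$ over the first $N$ calls to $A_k$, or over all of them if there are fewer. For a labelling $\pi:\{1,\dots,n\}\to\{1,\dots,m\}$, let $|\pi|$ be the number of its *blocks*, the maximal intervals on which it is constant. Define

$$\sigma_k(\pi)=\sum_{i\le n:\ k_i=\pi(i)=k}\tau_i^{s_k},\qquad \Lambda_n=\min_\pi\Big\{|\pi|+\sum_{k=1}^m\sigma_k(\pi)^{1/s_k}\Big\}.\tag{3}$$

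For deterministic methods in infinite dimensions, we show that convergence requires $\Sigma_k(N)\to\infty$ for every $k$, and that the worst-case residual is at least of order $1/\Lambda_n$. A new algorithm matches both statements if every $\ell_k\in\{2,\infty\}$. It matches them up to logarithms otherwise. The main tool for $2<\ell<\infty$ is Lemma 3.3, which yields a fractional acceleration for nonlinear mappings that need not have a potential.

Several ingredients are borrowed. We use Spingarn's partial inverse [13], Moudafi's viscosity method [14] and recursive regularization [15,16]. The averaging for $\ell=\infty$ is that of accelerated proximal methods [11,17]. Factoring a multiplier into causal parts comes from Zames and Falb [18]. The lower bounds use resisting oracles [19], with a chain shared among the summands as in [20].

## 2 Preliminaries

Identify $u=(z,w_1,\dots,w_m)\in V$ with $(z+w_k)_k\in H^m$, so that $\|u\|^2=m\|z\|^2+\sum_k\|w_k\|^2$. Corollary 3.9 treats the norm used in [5]. Let $\Pi$ be the projection of $H^m$ onto its diagonal. The residual

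$$\operatorname{res}(u)=\Big(\sum_k\|z-J_{A_k}(z+w_k)\|^2\Big)^{1/2}$$

does not depend on the schedule and vanishes exactly on $S$.

**Lemma 2.1.** [13] *The mapping $M$ on $H^m$ with graph*
$$\{(\Pi x+(I-\Pi)y,\ \Pi y+(I-\Pi)x):y_k\in A_kx_k\text{ for all }k\}$$
*is maximally monotone. Moreover, $M^{-1}(0)=S$ and $\operatorname{res}(u)=\|u-J_Mu\|$.*

**Lemma 2.2.** [1, Chapter 23] *For $c>0$, the mappings $J_{cM}$ and $I-J_{cM}$ are nonexpansive, and $\|u-J_{cM}u\|\le c\|g\|$ for $g\in Mu$. If $S\ne\emptyset$, then $J_{cM}u\to P_Su$ as $c\to\infty$.*

A linear subspace $G\subset H\times H$ is *$\ell$-sectorial* if $\langle y,x\rangle$ lies in the closed sector $|\arg\zeta|\le\pi/\ell$ for every $(x,y)$ in its complexification.

**Lemma 2.3.** *Let $2\le\ell\le\infty$.*

(i) [21] *A subspace is $\ell$-sectorial if and only if it is $\ell$-cyclically monotone.*

(ii) *Such a subspace is contained in the graph of a member of $\mathcal M_\ell$.*

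**Proof.** For finite $\ell$, the discrete Fourier transform turns (1) into $\sum_j\operatorname{Re}[(1-e^{2\pi\mathrm ij/\ell})\langle\hat y_j,\hat x_j\rangle]\ge0$. The nonzero coefficients have arguments of modulus at most $\pi/2-\pi/\ell$, with equality for $j=\pm1$. This gives (i), and the case $\ell=\infty$ follows by intersection.

For (ii), use Zorn's lemma if $\ell=2$. Otherwise, let $H_0$ be the closure of the domain of $G$. By monotonicity, $x\mapsto P_{H_0}y$ is a single-valued, densely defined sectorial operator in $H_0$. Its Friedrichs extension [22, Section VI.2] is real, maximal accretive and has the same sector. Add the normal cone of $H_0$ to it. $\square$

**Lemma 2.4.** [22,23] *Let $E$ be an invertible matrix that is accretive for some inner product. For $0\le\vartheta\le1$, the numerical range of $E^\vartheta$ lies in $|\arg\zeta|\le\vartheta\pi/2$. For $0<\vartheta<1$,*
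$$E^{-\vartheta}=\frac{\sin\pi\vartheta}{\pi}\int_0^\infty t^{-\vartheta}(t+E)^{-1}dt.$$

**Lemma 2.5.** [24, Section XVIII.3] *Let $\tilde\nu$ be a nonnegative measure on $\mathbb Z$ of mass less than one, and put*
$$W^\pm(\zeta)=\exp\Big(-\sum_{n\ge1}\frac1n\sum_{j\ge1}\tilde\nu^{*n}(\pm j)\zeta^j\Big).$$
*Then $W^\pm$ and $1/W^\pm$ have absolutely summable coefficients. The coefficients of $1-W^\pm$ are nonnegative with sum at most one. For some $c>0$,*
$$1-\sum_j\tilde\nu(j)\zeta^j=c\,W^+(\zeta)W^-(1/\zeta),\qquad|\zeta|=1.$$

## 3 Main results

Unless stated otherwise, constants denoted by $C$ or implicit in $O,\lesssim,\asymp$ depend only on $m$ and the $\ell_k$. Put $\mathcal L_\ell(N)=1$ for $\ell\in\{2,\infty\}$, and $\mathcal L_\ell(N)=\log^3(N+2)$ otherwise.

Let $A\in\mathcal M_\ell$, $s=1/(2-2/\ell)$ and $L\ge1$. A *filter with horizon $L$* handles successive calls to $A$ as follows. On receiving $\lambda$, it announces $\mu>0$ and a weight $0<h\le\min\{\mu,1/\mu\}$. Given any $v\in H$, it then evaluates $J_{\lambda A}$ once and returns a pair $(X,Y)$ with $X+\mu Y=v$. This pair need not belong to $\operatorname{Gph}(A)$. After any number $N$ of calls, two properties are required.

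- **(F1)** $\sum h\langle X-x^*,Y-y^*\rangle\ge0$ for every $(x^*,y^*)\in\operatorname{Gph}(A)$.
- **(F2)** If $\sum h\le2L$, one can set aside at most $CL$ exceptional calls so that the others satisfy $\sum\tau^s\le CL^s\mathcal L_\ell(N)$.

Lemma 3.4 constructs filters from $\ell$ and $L$ alone.

**Algorithm 3.1.** For $c\ge1$, an integer $L\ge1$ and $u=(z,w_1,\dots,w_m)\in V$, Steps 0–2 compute a point $T_{c,L}(u)$.

**Step 0:** For each $k$, start a new filter with horizon $L$. Set $\xi_k=z$, $\eta_k=w_k$, $p_k=z+w_k$, $b_k=0$ and $\theta_k=0$.

**Step 1:** Take the next call $(k,\lambda)$, and discard it if $\theta_k\ge1$. Otherwise obtain $\mu$ and $h$ from the filter.

- If $\mu\le1$, request $X+\mu Y=(1-\mu)\xi_k+\mu p_k$. Set $b'=2X-p_k$ and $\xi_k\leftarrow\xi_k+h(p_k-X-Y)$.
- If $\mu>1$, request $X+\mu Y=(\mu-1)\eta_k+p_k$. Set $b'=p_k-2Y$ and $\eta_k\leftarrow\eta_k+h(p_k-X-Y)$.

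In both cases set $b_k\leftarrow(\theta_kb_k+hb')/(\theta_k+h)$, and then $\theta_k\leftarrow\theta_k+h$. Repeat Step 1 until every $\theta_k\ge1$.

**Step 2 (exchange):** With $\hat b=(2\Pi-I)(b_k)_k$, compute
$$U=\frac{u+c\hat b}{c+1},\qquad p'=\frac{2u+(c-1)\hat b}{c+1}.$$
For each $k$, set $p_k\leftarrow((2-\theta_k)p_k+p_k')/(3-\theta_k)$, and then $\theta_k\leftarrow\theta_k-1$. After $L$ exchanges, return the mean of the $L$ points $U$. Until then, go to Step 1.

**Outer iteration:** Let $f:V\to V$ be a contraction with constant $\alpha$, and let $v_{0,0}=u_0\in V$. In stage $j=1,2,\dots$, compute

$$v_{j,0}=T_{2^j,\,8^j}\big(f(v_{j-1,0})\big),\qquad v_{j,i}=T_{8^{j-i+1},\,8^{j+1}2^{-i}}(v_{j,i-1}),\quad1\le i\le j.\tag{4}$$

The output after $n$ calls is $u_n=v_{j,j}$, where $j\ge0$ is the number of completed stages.

**Remark 3.2.** Since $h\le1$, we always have $0\le\theta_k<2$, and $\theta_k<1$ just after an exchange. The algorithm uses neither future calls nor $\alpha$. If some exchange never occurs, the output eventually stays constant.

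To construct the filters for $2<\ell<\infty$, put $\chi=\cot(\pi/\ell)$, $a_+=1-1/\ell$ and $a_-=1/\ell$. Take independent random variables $\mathsf E$ (standard exponential), $\mathsf C$ (standard Cauchy) and $\mathsf U$ (uniform on $[0,1]$). Set
$$\mathsf Z=\mathsf E(\mathsf C+\chi),\qquad\mathsf K=-\lfloor\mathsf U-\mathsf Z\rfloor,$$
and let $\nu$ be the law of $\mathsf K$.

Given $\varepsilon\in(0,1]$, let $\rho=\exp(-\varepsilon/\log(e^2/\varepsilon))$. Apply Lemma 2.5 to $\tilde\nu(j)=\nu(j)\rho^{|j|/2}$, and define
$$Q^\pm(\zeta)=W^\pm(\sqrt\rho\,\zeta)=\sum_{j\ge0}Q_j^\pm\zeta^j,\qquad q_n^\pm=\sum_{j=0}^{n-1}Q_j^\pm,\qquad(Q^\pm x)_n=\sum_{j=0}^{n-1}Q_j^\pm x_{n-j}.$$
That lemma gives $Q_0^\pm=1$ and

$$0<Q^\pm(1)\le q_n^\pm\le\min\{1,\ Q^\pm(1)+\rho^{n/2}\}.\tag{5}$$

**Lemma 3.3.** *Let $2<\ell<\infty$. Then $Q^\pm(1)\asymp\varepsilon^{a_\pm}$. If $A\in\mathcal M_\ell$, $0\in A0$ and $y_n\in Ax_n$ for $1\le n\le N$, then*

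$$\sum_{n=1}^N\rho^{-n}\langle(Q^+x)_n,(Q^-y)_n\rangle\ge0.\tag{6}$$

**Proof.** **Step 1. Reduction to a smooth mapping.** The Yosida approximation $(A^{-1}+tI)^{-1}$ is Lipschitz, satisfies (1), and sends $x_n+ty_n$ to $y_n$. Compress it to the span of the $x_n,y_n$, mollify it, and subtract its value at $0$. Each operation preserves (1). Since (6) is continuous in its finitely many points, we may assume that $y_n=Bx_n$, where $B:\mathbb R^d\to\mathbb R^d$ is smooth, Lipschitz and $\ell$-cyclically monotone, with $B0=0$.

Every Jacobian $B'$ satisfies (1). By Lemma 2.3(i),

$$\chi\,|\langle B'v,v'\rangle-\langle B'v',v\rangle|\le\langle B'v,v\rangle+\langle B'v',v'\rangle\qquad(v,v'\in\mathbb R^d).\tag{7}$$

**Step 2. An integral inequality.** Let $\mathcal N$ be the Fourier multiplier with symbol $|\xi|+\mathrm i\chi\xi$. For $g\in C_c^\infty(\mathbb R;\mathbb R^d)$, let $F(t,r)$ be its Poisson extension to $r>0$. Then $\mathcal Ng=(-F_r+\chi F_t)|_{r=0}$. At distance $R\to\infty$ from the origin, $F=O(R^{-1})$ and $\nabla F=O(R^{-2})$. Green's formula therefore gives

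$$\int\langle Bg,\mathcal Ng\rangle\,dt=\iint\Big[\langle B'F_t,F_t\rangle+\langle B'F_r,F_r\rangle+\chi\big(\langle B'F_t,F_r\rangle-\langle B'F_r,F_t\rangle\big)\Big]dt\,dr,$$

where $B'=B'(F)$. The right side is nonnegative by (7). By density, the left side is nonnegative for every $g$ in the Sobolev space $H^1$.

**Step 3. Discretization.** Let $(x_i)_{i\in\mathbb Z}$ have finite support, and put $y_i=Bx_i$, $x(t)=x_{\lfloor t\rfloor}$ and $g=(I+\mathcal N)^{-1}x\in H^1$. Monotonicity and Step 2 give
$$\int\langle Bx,x-g\rangle\ge\int\langle Bg,x-g\rangle=\int\langle Bg,\mathcal Ng\rangle\ge0.$$
Since $\mathbb Ee^{-\mathrm i\xi\mathsf Z}=(1+|\xi|+\mathrm i\chi\xi)^{-1}$, we have $g(t)=\mathbb E\,x(t-\mathsf Z)$. Thus $\int_i^{i+1}g=\sum_j\nu(i-j)x_j$, and

$$\sum_{i,j}\big(\delta_{ij}-\nu(i-j)\big)\langle y_i,x_j\rangle\ge0.\tag{8}$$

**Step 4. Weights and causality.** Suppose that the sequence is supported in $i\ge1$. As $B0=0$, inequality (8) also holds with both indices restricted to $i,j\ge t$. Multiply the restricted inequality by $\rho^{-1}$ for $t=1$, and by $\rho^{-t}-\rho^{1-t}$ for $t\ge2$. Summing inserts into (8) the factor
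$$\rho^{-\min\{i,j\}}=\rho^{-i/2}\rho^{-j/2}\rho^{|i-j|/2}.$$
Apply the factorization of Lemma 2.5 to the sequences $\rho^{-i/2}x_i$ and $\rho^{-i/2}y_i$. It gives

$$\sum_{n\ge1}\rho^{-n}\langle(Q^+x)_n,(Q^-y)_n\rangle\ge0.\tag{9}$$

Since $B$ is Lipschitz, truncation extends (9) to all sequences with $\sum\rho^{-i}\|x_i\|^2<\infty$.

Now continue the given $x_1,\dots,x_N$ by requiring $(Q^+x)_n=0$ for $n>N$. The continued sequence satisfies this summability condition, because $1/W^+$ has absolutely summable coefficients. For this sequence, (9) is (6).

**Step 5. The size of $Q^\pm(1)$.** Let $\nu_\pm(j)=\nu(j)\rho^{\max\{\pm j,0\}}$. Then

$$-\log Q^\pm(1)=\sum_{n\ge1}\frac1n\,\nu_\pm^{*n}(\{j:\pm j>0\}).\tag{10}$$

We have $\mathbb P(\pm\mathsf K>t)\asymp1/(1+t)$ for $t\ge0$. With $r=\log(1/\rho)\le1/2$, the mass deficit of $\nu_\pm$ is therefore
$$\varepsilon_\pm=\int_0^\infty re^{-rt}\,\mathbb P(\pm\mathsf K>t)\,dt\asymp r\log(1/r)\asymp\varepsilon.$$

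Take $n\ge2$ independent copies $(\mathsf Z_i,\mathsf K_i)$. The sum $\sum\mathsf Z_i$ has the law of $\Gamma_n(\mathsf C+\chi)$, where $\Gamma_n$ is an independent gamma variable with $\mathbb E\Gamma_n^{-1}=1/(n-1)$. Hence it has sign $\pm$ with probability $a_\pm$, and its modulus is at most $n^{2/3}$ with probability $O(n^{-1/3})$. The variables $\mathsf K_i-\mathsf Z_i$ are centered and bounded by one. Chebyshev's inequality now yields
$$\mathbb P\Big(\pm\sum_{i\le n}\mathsf K_i>0\Big)=a_\pm+O(n^{-1/3}).$$
So the measure in (10) equals $a_\pm+O(n^{-1/3})+O(n\varepsilon_\pm)$. It is also at most $(1-\varepsilon_\pm)^n$. Splitting the series at $n=1/\varepsilon_\pm$ gives $-\log Q^\pm(1)=a_\pm\log(1/\varepsilon)+O(1)$. $\square$

**Lemma 3.4.** *Filters exist for all $2\le\ell\le\infty$ and $L\ge1$.*

**Proof.** One call produces the point $(x,y)\in\operatorname{Gph}(A)$ with a prescribed value of $x+\lambda y$. It suffices to treat calls with $\lambda\le1$. The others are handled by a separate copy of the construction for $A^{-1}$ and $1/\lambda$, after which we interchange $X,Y$ and invert $\mu$. Properties (F1) and (F2) pass to the combined filter.

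**Case $\ell=2$.** Take $(X,Y)=(x,y)$ and $h=\mu=\lambda$.

**Case $\ell=\infty$.** Write $A=\partial g$. Let $t$ be the sum of the previous weights, and let $\bar X$ be the weighted mean of the previous $X$. Let $\mu_0\ge\lambda$ be the positive root of $\mu_0^2=\lambda(t+\mu_0)$. Set
$$h=\mu=\min\{1,\mu_0\},\qquad\beta=\lambda/\mu,$$
and define $(X,Y)$ by $x=\beta X+(1-\beta)\bar X$ and $y=Y$. Prescribing $X+\mu Y$ then amounts to prescribing $x+\lambda y$. At the first call, $t=0$ and $\beta=1$, and all terms containing $\bar X$ are omitted.

Put $\Phi=g-g(x^*)-\langle y^*,\cdot-x^*\rangle\ge0$ and $t'=h(1-\beta)/\beta\in[0,t]$. The subgradient inequality gives
$$h\langle X-x^*,Y-y^*\rangle=\langle h(x-x^*)+t'(x-\bar X),y-y^*\rangle\ge(h+t')\Phi(x)-t'\Phi(\bar X).$$
The new mean is $\bar X^+=((t-t')\bar X+(t'+h)x)/(t+h)$. By convexity, the right side is at least $(t+h)\Phi(\bar X^+)-t\Phi(\bar X)$. Summation proves (F1).

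For (F2), declare the calls with $h=1$ exceptional. The others satisfy $\sqrt\lambda=h/\sqrt{t+h}\le2(\sqrt{t+h}-\sqrt t)$, so their contribution is at most $2\sqrt{2L}$.

**Case $2<\ell<\infty$.** Put $\gamma=1-2/\ell$, so that $s\gamma=1-s$. Treat each class $\bar\tau/2<\lambda\le\bar\tau$, where $\bar\tau=2^{-d}$ and $d\ge0$, separately. For this class use
$$\varepsilon=\max\{(\bar\tau/L)^s,\ \bar\tau^{1/\gamma}\}.$$
Number its calls $n=1,2,\dots$, put $\omega_0=\infty$, and define
$$X_n=\frac{(Q^+x)_n}{q_n^+},\qquad Y_n=\frac{(Q^-y)_n}{q_n^-},\qquad\mu_n=\frac{\lambda_nq_n^-}{q_n^+},$$
$$\omega_n=\min\Big\{\frac{\omega_{n-1}}\rho,\ \frac{\lambda_n}{(q_n^+)^2},\ \frac1{\lambda_n(q_n^-)^2}\Big\},\qquad h_n=\omega_nq_n^+q_n^-.$$
Then $h_n\le\min\{\mu_n,1/\mu_n\}$, and $q_n^+(X_n+\mu_nY_n)$ differs from $x_n+\lambda_ny_n$ by a known vector.

Translate $(x^*,y^*)$ to the origin. By (6), all partial sums of $\rho^{-n}q_n^+q_n^-\langle X_n-x^*,Y_n-y^*\rangle$ are nonnegative. Since $\omega_n\rho^n$ is nonincreasing, Abel summation proves (F1).

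For (F2), let $n_1=\lceil2\log(e/\varepsilon)/\log(1/\rho)\rceil$. By (5), $\omega_n\ge\bar\tau/2$ for all $n$. By (5) and Lemma 3.3, $q_n^\pm\asymp\varepsilon^{a_\pm}$ for $n\ge n_1$. Since $\varepsilon^\gamma\ge\bar\tau$, the last two entries defining $\omega_n$ are then $\gtrsim\bar\tau\varepsilon^{-2a_+}$. As $\rho^{-n_1}\ge\varepsilon^{-2}$, we obtain $\omega_n\gtrsim\bar\tau\varepsilon^{-2a_+}$ for $n\ge2n_1$. Consequently,
$$h_n\gtrsim\bar\tau\varepsilon^{-\gamma}=\min\{1,\bar\tau^sL^{1-s}\}\qquad(n\ge2n_1).$$
Among these later calls, declare exceptional those for which the minimum is $1$. Over all classes there are $O(L)$ of them, and the other later calls have $\sum\tau^s=O(L^s)$.

The first $2n_1$ calls of class $d$ contribute at most
$$C\bar\tau^s\varepsilon^{-1}\log^2(e^2/\varepsilon)\le CL^s(d+1)^2.$$
Summing over $d\le2\log_2N$ gives $O(L^s\log^3(N+2))$. All classes with larger $d$ together contribute at most $N\cdot N^{-2s}\le1$. $\square$

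**Lemma 3.5.** *Whenever Steps 0–2 terminate,*
$$\|T_{c,L}(u)-J_{cM}u\|\le\sqrt{c/L}\,\|u-J_{cM}u\|.$$

**Proof.** Let $v=J_{cM}u$ and $g=(u-v)/c\in Mv$. Let $(x^*,y^*)$ correspond to $(v,g)$ in Lemma 2.1, and put $p^*=x^*+y^*$ and $b^*=x^*-y^*$. Then $p^*=v+g$ and $(2\Pi-I)b^*=v-g$. Define

$$\begin{aligned}\mathcal E={}&\sum_k\Big[(2-\theta_k)\|p_k-p_k^*\|^2+\theta_k\|b_k-b_k^*\|^2+2\|\xi_k-x_k^*\|^2+2\|\eta_k-y_k^*\|^2\Big]\\&+4\sum_k\ \sum_{\text{handled calls to }A_k}h\langle X-x_k^*,Y-y_k^*\rangle.\end{aligned}$$

By (F1), $\mathcal E\ge0$. Its initial value is $2((c-1)^2+c^2+1)\|g\|^2\le4\|u-v\|^2$.

Consider a call with $\mu\le1$, and omit the index $k$. We have $h(p-X-Y)=\kappa(X-\xi)$, where $\kappa=h(1-\mu)/\mu\in[0,1]$. By convexity, the first two terms of $\mathcal E$ change by at most
$$h\|b'-b^*\|^2-h\|p-p^*\|^2=-4h\langle X-x^*,Y-y^*\rangle-4\kappa\langle X-x^*,X-\xi\rangle.$$
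The third term changes by $4\kappa\langle X-x^*,X-\xi\rangle-2\kappa(2-\kappa)\|X-\xi\|^2$. Hence $\mathcal E$ does not increase. The case $\mu>1$ is symmetric, with $h(p-X-Y)=h(\mu-1)(Y-\eta)$.

At an exchange,
$$\|p'-p^*\|=\frac{c-1}{c+1}\|b-b^*\|,\qquad\|U-v\|=\frac c{c+1}\|b-b^*\|.$$
By convexity, $\mathcal E$ drops by at least $\|b-b^*\|^2-\|p'-p^*\|^2=(4/c)\|U-v\|^2$. Thus $\sum\|U-v\|^2\le c\|u-v\|^2$, and averaging completes the proof. $\square$

We can now prove the main theorem.

**Theorem 3.6.** *Let $A_k\in\mathcal M_{\ell_k}$ for $1\le k\le m$, and assume that (2) has a solution. Let $u^*$ be the fixed point of $P_Sf$, and put*
$$D=\max\Big\{\|u_0-u^*\|,\frac{\|f(u^*)-u^*\|}{1-\alpha}\Big\},\qquad\mathcal L(n)=\max_k\mathcal L_{\ell_k}(n).$$
*For every schedule, Algorithm 3.1 has the following properties.*

(i) $\operatorname{res}(u_n)\le CD\,\mathcal L(n)^2/\Lambda_n$ *for all $n\ge1$.*

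(ii) *Suppose that*
$$\sup_N\frac{\Sigma_k(N)}{\mathcal L_{\ell_k}(N)}=\infty\qquad(k=1,\dots,m).\tag{11}$$
*Then $u_n\to u^*$ strongly and $\operatorname{res}(u_n)=o(\mathcal L(n)^2/\Lambda_n)$. The first component of $u^*$ solves (2), and $\langle(f-I)u^*,u^*-u\rangle\ge0$ for all $u\in S$.*

**Proof.** **Step 1. Boundedness.** In (4), the factor $\sqrt{c/L}$ equals $2^{-j}$ for $v_{j,0}$ and $2^{-i}$ for $v_{j,i}$. Lemmas 2.2 and 3.5 give
$$\|T_{c,L}(u)-u^*\|\le(1+\sqrt{c/L})\|u-u^*\|.$$
Also $\|f(u)-u^*\|\le\alpha\|u-u^*\|+(1-\alpha)D$. Since $\prod_{i\ge1}(1+2^{-i})\le e$, induction yields

$$\|v_{j,0}-u^*\|\le eD,\qquad\|v_{j,j}-u^*\|\le e\|v_{j,0}-u^*\|.\tag{12}$$

**Step 2. The residual after stage $j$.** Put $c_i=8^{j-i}$ and $g_i=\|v_{j,i}-J_{c_iM}v_{j,i}\|/c_i$. The point $v=J_{c_{i-1}M}v_{j,i-1}$ satisfies $\|v_{j,i}-v\|\le2^{-i}c_{i-1}g_{i-1}$, and $Mv$ contains a vector of norm $g_{i-1}$. Lemma 2.2 therefore gives $g_i\le(1+8\cdot2^{-i})g_{i-1}$. Hence

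$$\operatorname{res}(v_{j,j})=g_j\le e^8g_0\le e^8\,8^{-j}\|v_{j,0}-u^*\|.\tag{13}$$

**Step 3. Counting calls.** Suppose that exactly $j$ stages are complete after $n$ calls. By (4), the horizons of all runs of Steps 0–2 begun so far satisfy $\sum L^s\le C8^{js}$ for $s\in[1/2,1]$.

Cut $\{1,\dots,n\}$ at the exchanges. Label each piece by the index of the mapping whose call triggered its closing exchange. Label an unfinished last piece by an index with $\theta_k<1$. Within a piece, no call to the labelling mapping was discarded.

In a run with horizon $L$, each filter has total weight at most $L+1$, so (F2) applies. Give each exceptional call $i$ a label different from $k_i$. The resulting labelling satisfies
$$|\pi|\le C8^j,\qquad\sigma_k(\pi)\le C8^{js_k}\mathcal L(n).$$
Thus $\Lambda_n\le C8^j\mathcal L(n)^2$, and (13) gives

$$\operatorname{res}(u_n)\le C\|v_{j,0}-u^*\|\,\mathcal L(n)^2/\Lambda_n.\tag{14}$$

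Together with (12), this proves (i).

**Step 4. Strong convergence.** Assume (11). If some exchange never occurred, some $\theta_k$ would stay below one. One filter would then handle all later calls to $A_k$, with total weight at most $2L$. By (F2), $\Sigma_k(N)/\mathcal L_{\ell_k}(N)$ would be bounded, a contradiction. So every stage is completed.

By Lemmas 2.2 and 3.5,
$$\|v_{j,0}-u^*\|\le\alpha\|v_{j-1,0}-u^*\|+\|J_{2^jM}f(u^*)-u^*\|+2^{-j}\|f(v_{j-1,0})-u^*\|.$$
The last two terms tend to zero by Lemma 2.2 and (12). Taking upper limits gives $v_{j,0}\to u^*$. Now (12) and (14) give the two limits in (ii). The variational inequality is the characterization of $u^*=P_Sf(u^*)$. $\square$

We next construct the problems used for the lower bounds. Fix a labelling $\pi$ and numbers $\sigma_k\ge\sigma_k(\pi)$.

*Sites and nodes.* In chronological order, place a *junction* before each block and a *cell* for each call with $k_i=\pi(i)$. Add one last junction. Number these *sites* $e=1,\dots,K$, and let site $e$ lie between *nodes* $e-1$ and $e$. Cells and interior nodes are owned by the label of their block. Each end node receives any owner different from that of its neighbor. A cell is *small* if its parameter is at most one, and *large* otherwise.

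*Coefficients.* For a cell of $k$, put $\delta_e=\tau_e^{s_k}/\sigma_k$, where $\tau_e$ comes from its call. The small cells of $k$ form one group, and its large cells form another. On each group define
$$(Eg)_e=\frac{g_e-g_{e^+}}{\delta_e},\qquad R=\frac1{8m}\operatorname{diag}(\delta_e)\,E^{2/\ell_k}.$$
Here $e^+$ is the next cell of the group, and $g_{e^+}=0$ after the last one. The matrix $E$ is upper triangular and accretive for the weights $\delta_e$. By Lemma 2.4, $R$ is $\ell_k$-sectorial, and it is also upper triangular. Put $h_e=1$ at junctions, and at cells put

$$h_e=4\tau_e/R_{ee}=32m\,\sigma_k^{1/s_k}\delta_e.\tag{15}$$

*The mappings.* For numbers $(\phi_e,\psi_e)$ attached to nodes, write $\bar\phi_e=(\phi_{e-1}+\phi_e)/2$ and $\Delta\phi_e=\phi_e-\phi_{e-1}$, and likewise for $\psi$. The graph of $G_k$ consists of the pairs $(x,y)\in\mathbb R^K\times\mathbb R^K$ that satisfy the following conditions for some values at the nodes of $k$.

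- At a junction $e$, $(x_e,y_e)=(\phi_e,\psi_e)$ if $k$ owns node $e$, and $(x_e,y_e)=(\phi_{e-1},-\psi_{e-1})$ if $k$ owns node $e-1$. Otherwise $y_e=0$.
- At a small cell of $k$, $(x_e,y_e)=(\sqrt{h_e}\,\bar\phi_e,\ \Delta\psi_e/\sqrt{h_e})$ and $\Delta\phi_e=-(R\bar\psi)_e$. At other small cells, $y_e=0$.
- At a large cell of $k$, $(x_e,y_e)=(\Delta\phi_e/\sqrt{h_e},\ \sqrt{h_e}\,\bar\psi_e)$ and $\Delta\psi_e=-(R\bar\phi)_e$. At other large cells, $x_e=0$.
- If $k$ owns node $0$, then $\phi_0+\psi_0=1$. If $k$ owns node $K$, then $\psi_K=0$.

A difference $\Delta\phi_e$ or $\Delta\psi_e$ that is not prescribed by $R$ is called *free*. Put $\bar h=\sum_eh_e$ and $F_e=\mathbb R^e\times\{0\}$.

**Lemma 3.7.** *These mappings have the following properties.*

(i) $G_k\in\mathcal M_{\ell_k}$.

(ii) *Let $1\le e<K$. If $k$ does not own node $e$, then $J_{\lambda G_k}F_e\subset F_e$ for all $\lambda>0$. If site $e+1$ is a cell of $k$ with parameter $\lambda$, then $J_{\lambda G_k}F_e\subset F_{e+1}$.*

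(iii) *Their extended solution set contains a point of norm at most $6\sqrt{m\bar h}$.*

(iv) *If $u=(z,w_1,\dots,w_m)\in V$ and the last coordinate of $z$ vanishes, then $\operatorname{res}(u)\ge1/(6\sqrt{m\bar h})$.*

**Proof.** (i) A translation replaces the first end condition by $\phi_0+\psi_0=0$ and makes the graph linear. Since $\Delta(\phi\psi)=\bar\phi\Delta\psi+\bar\psi\Delta\phi$, the node terms telescope:
$$\langle x,y\rangle=\sum_{\text{small cells of }k}\bar\psi_e(R\bar\psi)_e+\sum_{\text{large cells of }k}\bar\phi_e(R\bar\phi)_e,$$
with an additional term $x_1^2$ if $k$ owns node $0$. The sesquilinear version of this identity shows that the graph is $\ell_k$-sectorial.

The pair $(x,y)$ determines the node values successively, starting from the junctions. A block with $c$ cells occupies $c+2$ coordinates and has $2(c+1)$ node variables subject to $c$ equations. Every other coordinate supplies one degree of freedom. The graph therefore has dimension at least $K$. By monotonicity, $(x,y)\mapsto x+y$ is injective on it, and hence onto. This proves maximality, and Lemma 2.3 gives (i).

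(ii) Let $y\in G_kx$ with $x+\lambda y\in F_e$. Since $R$ is upper triangular, the equations at sites beyond $e$, including $x_{e'}+\lambda y_{e'}=0$, form a homogeneous system involving only nodes $e,e+1,\dots$. For any solution of that system, telescoping gives
$$-\lambda\sum_{e'>e}y_{e'}^2=\sum_{e'>e}x_{e'}y_{e'}\ge-\phi_e\psi_e,\tag{16}$$
where the right side is $0$ if $k$ does not own node $e$. This proves the first assertion.

In the second situation, (15) shows that the system has a solution in which all nodes after $e$ vanish. Indeed, take $(\phi_e,\psi_e)=(R_{e+1,e+1},2)$ for a small cell, and $(2,R_{e+1,e+1})$ for a large one. Subtract a multiple of this solution to make $\phi_e=0$. Then (16) shows that the original $x$ and $y$ vanish beyond site $e+1$.

(iii) On a group, $(E^{-1}g)_e=\sum_{e'\ge e}\delta_{e'}g_{e'}$. The matrix $(t+E)^{-1}$ is entrywise nonnegative, with row sums at most $\min\{1,1/t\}$. Lemma 2.4 thus gives $\|E^{-\vartheta}\|_\infty\le\sin(\pi\vartheta)/(\pi\vartheta(1-\vartheta))\le2$ for $0<\vartheta<1$. The bound $2$ also holds for $\vartheta=0,1$.

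The tail sums of $Rg$ are entries of $E^{2/\ell_k-1}g/(8m)$. Hence, if all node values have modulus at most $\Omega$,

$$\Big|\sum_{e'>e,\ \text{small}}(R\bar\psi)_{e'}\Big|\le\frac\Omega4,\qquad\Big|\sum_{e'>e,\ \text{large}}(R\bar\phi)_{e'}\Big|\le\frac\Omega4.\tag{17}$$

By (17) and the contraction principle, there are node values with $(\phi_K,\psi_K)=(1,0)$ that satisfy the equations involving $R$ and have all free differences zero. They lie within $1/3$ of $(1,0)$ in each entry. Divide them by $\phi_0+\psi_0\ge1/3$. Both end conditions now hold, all values have modulus at most $4$, and $\phi_0\ge2/3$.

Let $z_e$ be $\phi_e$ at junctions, $\sqrt{h_e}\,\bar\phi_e$ at small cells and $0$ at large cells. Take for $w_k$ the $y$-coordinates determined by the nodes of $k$. At each large cell, give one other index the opposite value. Set all remaining entries to zero. This is an extended solution, and its squared norm is at most $16(m+2)\bar h\le36m\bar h$.

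(iv) Let $y^k\in G_kx^k$ satisfy $x^k+y^k=z+w_k$, and take the value at each node from its owner. Put $d^k=z-x^k=y^k-w_k$ and $r_e^2=\sum_k(d_e^k)^2$. Each free difference equals $\sqrt{h_e}\sum_ky_e^k$ or $\sqrt{h_e}(x_e^k-x_e^{k'})$ for some $k\ne k'$. Its modulus is therefore at most $\sqrt{mh_e}\,r_e$. Moreover, $\psi_K=0$ and $|\phi_K|\le\operatorname{res}(u)$.

Let $\Omega$ be the largest modulus of a node value; the first end condition gives $\Omega\ge1/2$. Summing backwards and using (17) and the Cauchy–Schwarz inequality, we get
$$\Omega\le\big(1+\sqrt{m\bar h}\big)\operatorname{res}(u)+\Omega/4.$$
This implies (iv). $\square$

**Theorem 3.8.** *Let $H$ be infinite-dimensional. Fix $m\ge2$, the orders $\ell_k$, a schedule and a deterministic method.*

(i) *For every $n\ge1$ and $D>0$, there are $A_k\in\mathcal M_{\ell_k}$ with $\operatorname{dist}(0,S)\le D$ and*
$$\operatorname{res}(u_n)\ge\frac D{1152\,m^2\Lambda_n}.$$

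(ii) *If $\sup_N\Sigma_k(N)<\infty$ for some $k$, there are $A_j\in\mathcal M_{\ell_j}$, $1\le j\le m$, for which (2) is solvable but the first components of $u_n$ do not converge weakly to a solution.*

**Proof.** (i) Take $\pi$ optimal in (3) and $\sigma_k=\sigma_k(\pi)$. By (15), $\bar h\le32m\Lambda_n$. For an isometry $\iota:\mathbb R^K\to H$, the mapping $A_k=\iota G_k\iota^*$ belongs to $\mathcal M_{\ell_k}$, and
$$J_{\lambda A_k}=I-\iota\iota^*+\iota J_{\lambda G_k}\iota^*.$$

Choose the columns of $\iota$ while the method runs. The column of a junction is chosen when its block begins. The column of a cell is chosen just after the evaluation point of its call is announced. Each new column is a unit vector orthogonal to all earlier columns and all evaluation points announced so far. By Lemma 3.7(ii), every answer involves only columns already chosen, so the construction is consistent.

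Choose the last column orthogonal also to the first component of $u_n$. Lemma 3.7(iii) and (iv) give $\operatorname{dist}(0,S)\le6\sqrt{m\bar h}$ and $\operatorname{res}(u_n)\ge1/(6\sqrt{m\bar h})$. Carrying out this construction with all graphs multiplied by $D/(6\sqrt{m\bar h})$ proves (i).

(ii) We may assume that $A_k$ is called infinitely often, by inserting calls with summable $\tau^{s_k}$ that the method ignores. Take $\pi\equiv k$ and $\sigma_k=\sup_N\Sigma_k(N)$. Use the same construction in $l_2$, with one junction followed by infinitely many cells. By (15), $\sum h_e<\infty$. The infinite triangular matrices $R$ are defined by their finite leading sections.

For $j\ne k$, the mapping $G_j$ is a subdifferential acting coordinatewise. The owner of node $0$ acts on the first coordinate by $x_1\mapsto x_1-1$. Let $G^0$ be the subspace of pairs generated by the finitely supported node values satisfying the equations of $G_k$.

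Consider the finite chains obtained by keeping finitely many cells. In each, construct the normalized node values of Lemma 3.7(iii) twice, from the terminal values $(1,0)$ and $(0,1)$. They give two pairs $(x,y)$ in the finite graph of $G_k$, with $x_1\ge2/3$ and $x_1\le1/3$, respectively. Both satisfy

$$x_1+y_1=1,\qquad y_e=0\text{ at small cells},\qquad x_e=0\text{ at large cells}.\tag{18}$$

At the last junction, the first pair has $y_K=0$ and the second has $x_K=0$. Restrict the finite graph by the corresponding condition and delete the last coordinate. This leaves an $\ell_k$-sectorial subspace, which contains any given element of $G^0$ once the chain is long enough.

The coordinates of the two pairs are bounded by $4\sqrt{h_e}$. Along a subsequence they therefore converge in norm to pairs $(x^1,y^1)$ and $(x^2,y^2)$ satisfying (18). Passing to the limit shows that $G^0+\mathbb R(x^t,y^t)$ is $\ell_k$-sectorial for $t=1,2$. By Lemma 2.3, it extends to some $G_k^t\in\mathcal M_{\ell_k}$.

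By (18), $x^t$ is a zero of $G_k^t+\sum_{j\ne k}G_j$. This sum is strongly monotone in the first coordinate, so all its zeros have first coordinate $x_1^t$. The two solution sets are thus nonempty and disjoint.

Now let site $e+1$ have parameter $\lambda$. Apply Lemma 3.7(ii) to the finite chain whose last cell is $e+1$. It shows that every point of $F_e$ equals $x+\lambda y$ for some $(x,y)\in G^0\cap(F_{e+1}\times F_{e+1})$. Hence $J_{\lambda G_k^1}$ and $J_{\lambda G_k^2}$ agree on $F_e$ and map it into $F_{e+1}$. The other resolvents preserve $F_e$.

Choose an isometry $\iota:l_2\to H$ column by column as in (i). The two embedded problems give identical answers at every call, so the method produces the same outputs for both. Their first components cannot converge weakly to a solution of each. $\square$

With $u_0=0$ and $f\equiv0$, the number $D$ in Theorem 3.6 is $\operatorname{dist}(0,S)$. The upper and lower bounds then differ only by the factor $C\mathcal L(n)^2$.

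We finish with cyclic schedules, as in [5]. In *sweep* $t$, the mappings $A_1,\dots,A_m$ are called once each, with parameters $\lambda_{k,t}$.

**Corollary 3.9.** *Let the $A_k$ be maximally monotone and (2) solvable. The conclusion of [5, Theorem 3.5], in the norm $(\|z\|^2+\sum\|w_k\|^2)^{1/2}$ used there, holds for a rescaled Algorithm 3.1 whenever*
$$\sum_t\min\{\lambda_{k,t},1/\lambda_{k,t}\}=\infty\qquad(k=1,\dots,m).$$
*In infinite dimensions, no deterministic method achieves this for all such problems if the condition fails.*

**Proof.** Replace $A_k,w_k,\lambda_{k,t}$ by $\sqrt mA_k,\sqrt mw_k,\lambda_{k,t}/\sqrt m$. Our norm becomes a multiple of the stated one, and divergence of the series is unaffected. Apply Theorems 3.6 and 3.8 with $\ell_k=2$. $\square$

**Corollary 3.10.** *Let all $A_k\in\mathcal M_\ell$, let (2) be solvable, and put $\beta_\ell=2-2/\ell$. Suppose that $t^\beta\min\{\lambda_{k,t},1/\lambda_{k,t}\}$ stays between two positive constants, where $\beta\ge0$. The constants below may depend on these and on $\beta$.*

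(i) *If $\beta<\beta_\ell$, Algorithm 3.1 converges strongly and $\Lambda_n\asymp n^{\min\{1,\beta_\ell-\beta\}}$. In particular, under the hypotheses of [5] and with $\ell=2$, its residual is $o(1/n)$.*

(ii) *If $\beta>\beta_\ell$ and $H$ is infinite-dimensional, no deterministic method converges on all such problems.*

**Proof.** The convergence statements follow from Theorems 3.6 and 3.8. For $\beta<\beta_\ell$, a constant labelling gives $\Lambda_n\lesssim n^{\beta_\ell-\beta}$. A labelling with $\pi(i)\ne k_i$ for all $i$ gives $\Lambda_n\le n$.

Conversely, let $N=\lfloor n/m\rfloor$. If $|\pi|\le N/2$, then $\pi$ is constant on at least $N/2$ complete sweeps. Each of them contributes a call to some $\sigma_k(\pi)$, so $\max_k\sigma_k(\pi)\gtrsim N^{1-\beta/\beta_\ell}$. This gives the lower estimate. $\square$

## 4 Application to convex minimization problem

For subdifferentials there is no logarithmic loss, and even summable parameters may be admissible.

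**Theorem 4.1.** *Let $g_1,\dots,g_m:H\to\mathbb R$ be convex and lower semicontinuous, and suppose that $g=\sum_kg_k$ has a minimizer. Assume that $\sum_{i:k_i=k}\sqrt{\tau_i}=\infty$ for every $k$. Run Algorithm 3.1 with $A_k=\partial g_k$ and $\ell_k=\infty$. Then the first components $z_n$ of $u_n$ converge strongly to a minimizer $z^*$, and*
$$g(z_n)-\min g=o(1/\Lambda_n).$$

**Proof.** The $g_k$ are continuous, so $\partial g=\sum_k\partial g_k$ and Theorem 3.6 applies. Write $u_n=(z_n,w_1,\dots,w_m)$, and put $x_k=J_{A_k}(z_n+w_k)$ and $d_k=z_n-x_k$. Then $w_k+d_k\in\partial g_k(x_k)$. Since $\sum w_k=0$,
$$\sum_kg_k(x_k)-g(z^*)\le\Big\langle\sum_kd_k,z_n-z^*\Big\rangle-\sum_k\langle w_k+d_k,d_k\rangle.$$
The sequence $u_n$ is bounded and $\|d_k\|=o(1/\Lambda_n)$, so the right side is $o(1/\Lambda_n)$. Each $g_k$ is Lipschitz near $z^*$, which allows us to replace $x_k$ by $z_n$. $\square$

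## 5 Example

The values in this section follow from Corollary 3.10; no computer experiment is involved.

**Example 5.1.** On $H=l_2$, let $Tx=(-x_2,x_1,-x_4,x_3,\dots)$. Take a bounded linear operator $B$, a nonempty bounded closed convex set $K$ with normal cone $N_K$, and $a\in H$. Put
$$A_1=N_K+B^*(I+\sqrt3\,T)B,\qquad A_2=\partial\|\cdot-a\|.$$
Both mappings belong to $\mathcal M_3$, by Lemma 2.3. Their sum is maximally monotone with bounded domain, so it has a zero.

In sweep $t$, use the parameter $t^{-5/4}$ for odd $t$ and $t^{5/4}$ for even $t$. By Corollary 3.9, no deterministic method with this schedule solves all solvable problems in $\mathcal M_2$. Nevertheless, Algorithm 3.1 with $\ell_1=\ell_2=3$ converges strongly here, with residual $o(n^{-1/12}\log^6n)$.

**Table 1:** Cyclic schedules with $\min\{\lambda_{k,t},1/\lambda_{k,t}\}\asymp t^{-\beta}$

| $\ell$ | Exponent $s$ | Largest $\beta$ with $\Lambda_n\asymp n$ | Critical value $\beta_\ell$ |
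|---|---|---|---|
| $2$ | $1$ | $0$ | $1$ |
| $3$ | $3/4$ | $1/3$ | $4/3$ |
| $4$ | $2/3$ | $1/2$ | $3/2$ |
| $\infty$ | $1/2$ | $1$ | $2$ |

## 6 Conclusion

The strong convergence obtained in [5] can be reached, by a different algorithm, without bounding the parameters or the gaps between calls. For deterministic methods in infinite dimensions, the critical exponent for $\mathcal M_\ell$ is $\ell/(2\ell-2)$, and (3) describes the best worst-case residual on every schedule.

When every $\ell_k$ is $2$ or $\infty$, the convergence criterion is necessary and sufficient, and the rate is exact up to constants. For $2<\ell_k<\infty$, logarithmic gaps remain in both the criterion and the rate. In particular, we have not decided convergence at $\beta=\beta_\ell$ for those classes. Their filters also store all pairs computed in the current run. The lower bounds do not address randomized methods.
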